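\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator*{\Ex}{\mathbb{E}}
\newcommand{\bS}{\bm{S}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Tight Bounds for Adaptive Data Analysis by Subsampling}
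\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc (STOC 2023, JACM 2025) proved that a dataset stays representative of its population under many adaptively chosen queries, provided each query sees only a random subsample and has few possible outputs. His bound holds in expectation. He obtained a high-probability version for subsamples of a single point and conjectured one for all subsample sizes.

We prove the conjecture, and we determine the worst-case bias up to a universal constant factor. Consider $T$ queries that each read $w$ points and have $r$ possible outputs. For sufficiently small $\tau$ and $\delta$, the sample size needed for bias $\tau$ with failure probability $\delta$ is
\[
\Theta\left(\frac{wh}{\tau}+\frac{w\ln(T/\delta)}{\tau^2}\right),
\]
where $h=\sqrt{Tr}$ if $r\le T$, and otherwise $h=\min(B/\log_2 B,\,Tw)$ with $B=T\log_2 r$. The costs of adaptivity and of confidence therefore add, and for large ranges the dependence on $r$ is exponentially better than was known. We also show that adaptive subsampling queries nearly preserve the error exponent of every sufficiently rare event.
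\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

An analyst who picks each question after seeing the earlier answers can end up describing the dataset rather than the population it came from. Adaptive data analysis, which began with \cite{HU14,DFH15a}, studies how much data it takes to prevent this. Most solutions put a noise-adding mechanism between the analyst and the data. Blanc \cite{Bla25} showed that no added noise is needed if every query is evaluated on a random subsample and has a small range.

His theorem leaves two gaps. The first concerns confidence. The proof goes through mutual information, so the sample size grows polynomially with the inverse failure probability. A separate boosting argument repairs this only for queries that read one point. The second concerns the range. The sample size grows exponentially with the number of bits in a response, and it was not known when this is necessary. We address both by answering the following question.
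\begin{quote}
\emph{How much bias can an analyst create with subsampling queries, and with what probability?}
\end{quote}

\paragraph{Our approach.}
We work with the likelihood of each individual transcript. Up to a small factor, this likelihood is at most a geometric mean of functions that each depend on only part of the sample. That property survives adaptive composition, and it gives exponential tail bounds through Finner's inequality. The resulting bias bound is tight when the range has at most $T$ elements, $T$ being the number of queries. For larger ranges we use a second argument, which follows what the responses reveal about which points were subsampled. Three attacks show that the combined bound cannot be improved.

\subsection{Main results}

\begin{definition}[Subsampling query \cite{Bla25}]
Let $\phi:X^w\to Y$ and $S\in X^n$, with $w\le n$. The response to the \emph{subsampling query} $\phi$ is $\phi(S_{\bI})$, where $\bI$ is a uniform tuple of $w$ distinct indices in $[n]$. Let $p_\phi(y\mid S)$ be the probability of the response $y$, and let $p_\phi(y\mid\mcD)$ be the probability that $\phi$ outputs $y$ on $w$ independent draws from $\mcD$. The \emph{bias} of $\phi$ is
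\[
\bias(\phi,S,\mcD):=\max_{y\in Y}\big|p_\phi(y\mid S)-p_\phi(y\mid\mcD)\big|.
\]
\end{definition}

The analyst asks queries $\phi_1,\dots,\phi_T$ of a sample $\bS\sim\mcD^n$, choosing each as a function of the earlier responses. Every query gets a fresh tuple $\bI$.

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[The worst-case bias of subsampling queries]\label{thm:main}
There are absolute constants $C,c,\delta_0>0$ such that the following holds. Let $1\le w\le n$, $T\ge2$, $r=|Y|\ge2$ and $0<\delta\le1/2$. Put $B:=T\log_2r$ and
\[
h:=\begin{cases}\sqrt{Tr}&\text{if }r\le T,\\ \min\big(B/\log_2B,\ Tw\big)&\text{if }r>T,\end{cases}
\qquad
\rho:=\min\left(1,\ \frac{wh}{n}+\sqrt{\frac{w\ln(T/\delta)}{n}}\right).
\]
\begin{enumerate}
\item[(a)] For every $\mcD$ and every analyst asking $T$ subsampling queries $X^w\to Y$,
\[
\Pr\Big[\max_{t\in[T]}\bias(\phi_t,\bS,\mcD)>C\rho\Big]\le\delta.
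\]
\item[(b)] If $\delta\le\delta_0$, then for some $\mcD$ on a finite domain and some such analyst,
\[
\Pr\Big[\max_{t\in[T]}\bias(\phi_t,\bS,\mcD)\ge c\rho\Big]>\delta.
\]
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The main theorem of \cite{Bla25} bounds the expected square of the maximum bias by $O(w^2Tr/n^2+w\ln(Tr)/n)$. The table compares the sample sizes that guarantee bias $\tau$ with failure probability $\delta$, omitting constant factors.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Union bound over transcripts \cite{DFH15b} & $w(B+\ln(1/\delta))/\tau^2$\\
\cite{Bla25} with Markov's inequality & $w\sqrt{Tr}/(\tau\sqrt\delta)+w\ln(Tr)/(\tau^2\delta)$\\
\cite{Bla25}, for $w=1$ only & $\sqrt{Tr\ln(Tr/\delta)}/\tau+\ln(Tr/\delta)/\tau^2$\\
Theorem~\ref{thm:main} (optimal) & $wh/\tau+w\ln(T/\delta)/\tau^2$\\
\hline
\end{tabular}
\end{center}

In our bound, $\delta$ appears only in the term that nonadaptive queries already require. The bound also improves on \cite{Bla25} at constant $\delta$ once $r\gg T$. For example, when $r=T^3$ the first term falls from $wT^2/\tau$ to $wT/\tau$. When $r\le T$ and $\delta$ is a small constant, part (b) shows that Blanc's bound is optimal jointly in $w$, $r$, $T$ and $\tau$.

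Our second theorem covers arbitrary events and queries of varying sizes. Call an analyst \emph{$b$-budgeted} if its queries $\phi_t:X^{w_t}\to Y_t$ satisfy $\sum_tw_t(|Y_t|-1)\le b$ almost surely.

\begin{theorem}[Rare events stay rare]\label{thm:rare}
Let $\by$ be the sequence of responses that a $b$-budgeted analyst receives from $\bS\sim\mcD^n$, and let $0<\beta<1$. For each possible sequence $y$, let $E_y\subseteq X^n$ satisfy $\mcD^n(E_y)\le\beta$. Then
\[
\Pr[\bS\in E_{\by}]\ \le\ \beta\cdot\exp\left(2\sqrt{\frac bn\ln\frac1\beta}\right)\ \le\ e^{2b/n}\sqrt\beta .
\]
\end{theorem}

Blanc's bound $I(\bS;\by)\le4b/n$ on the mutual information gives $O((1+b/n)/\ln(1/\beta))$ for this probability. Theorem~\ref{thm:rare} gives $\beta^{1-o(1)}$ whenever $b/n=o(\ln(1/\beta))$. Its main consequence is Theorem~\ref{thm:variance}, which proves Blanc's conjecture and improves his high-probability bound even for $w=1$.

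\subsection{An application to approximate medians}

Let $\phi:X^w\to R$ with $R\subseteq\mathbb R$ finite, and let $\bz$ be its value on $w$ fresh points. Following \cite{Bla25}, call $y$ an \emph{approximate median} if $\Pr[\bz\le y]$ and $\Pr[\bz\ge y]$ are both at least $0.4$. The obvious way to find one is binary search over $R$, settling each comparison by a majority vote among $k$ subsamples. To get a logarithmic dependence on $1/\delta$, Blanc modified this mechanism by splitting the sample into $k$ groups. We show that the unmodified mechanism works, and with less data.

\begin{corollary}[Approximate medians without grouping]\label{cor:median}
Suppose the adaptive queries $\phi_t:X^{w_t}\to R_t$ always satisfy $w_t\le w$, $\sum_t\lceil\log_2|R_t|\rceil\le m$ and $\sum_tw_t\lceil\log_2|R_t|\rceil\le W$. Let $\Lambda:=\ln(4m/\delta)$ and $k:=\lceil200\Lambda\rceil$. A sample of size
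\[
n=O\big(\sqrt{\Lambda wW}+\Lambda w\big)
\]
suffices for all outputs to be approximate medians with probability at least $1-\delta$.
\end{corollary}

The bound in \cite{Bla25} for the grouped mechanism is $O(\Lambda\sqrt{wW})$, with $m=T\lceil\log_2\max_t|R_t|\rceil$.

\subsection{Other related work}

Fish, Reyzin and Rubinstein \cite{FRR20} combined subsampling with added noise to obtain fast mechanisms. Blanc's leave-many-out stability extends the leave-one-out stability of Feldman and Steinke \cite{FS18}. Guarantees for arbitrary events, in the style of Theorem~\ref{thm:rare}, are known for differentially private algorithms through max-information \cite{DFH15b,RRST16}. As explained in \cite{Bla25}, the privacy parameters of subsampling queries are too weak for that route. The quantity we bound is Sibson's $\alpha$-mutual information, whose use for generalization is due to Esposito, Gastpar and Issa \cite{EGI21}.

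A different line of work designs the best possible mechanism for statistical queries \cite{DFH15a,BNS16}. Recently, Gribelyuk et al.\ \cite{GLL26} answered $T$ such queries to accuracy $\tau$ with $\tilde O(\sqrt T/\tau+1/\tau^2)$ samples, by privately reweighting the data. Our results concern a different question: the sampling rule is fixed, and the queries are arbitrary.

\section{Technical overview}

\subsection{Stability for each response}

Blanc compares a query on $S$ with a simulator that sees only a random subset $S_{\bJ}$, and bounds the expected KL divergence between the two. Our starting observation is that his calculation bounds the expected log-likelihood ratio separately for each response $y$. In other words, for the simulator's response distribution $G$,
\[
p_\phi(y\mid S)\le e^{\eps}\exp\Big(\Ex_{\bJ}\ln G(y\mid S_{\bJ})\Big)\qquad\text{for all }S\text{ and }y.
\]
Geometric means multiply, so the whole transcript satisfies the same inequality with the values of $\eps$ added up. If $|\bJ|=k$, each sample point affects only a $k/n$ fraction of the factors in the geometric mean. Finner's inequality then bounds the $L^{n/k}$ norm of the likelihood, and optimizing $k$ gives Theorem~\ref{thm:rare}.

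\subsection{Large ranges}

Even a single response can carry about $\ln(r/n)$ nats of information, by returning a long hash of one point. Yet one point has little effect on the bias of any query. So for large ranges we stop measuring information, and instead track the factor $\bR_i$ by which deleting point $i$ changes the likelihood of the transcript.

We write the deviation of a test as a sum of $n$ bounded terms, where the $i$th has mean zero in $\bS_i$. Then the analyst can profit from term $i$ only to the extent that $\bR_i$ differs from $1$. We control these differences with a potential that is quadratic near zero and linear further out. For a suitable crossover point, a response of probability $p$ adds a mean-zero term and only $O(\ln(1/p)/\ln B)$ more to the potential. This is the source of the quantity $B/\log_2B$.

\subsection{Formal statement of the variance-dependent bound}

A \emph{test} is a function $\psi:X^v\to[0,1]$ with $1\le v\le n$. Let $\mu_\psi(S)$ be its mean on a subsample of $S$. Let $\mu_\psi(\mcD)$ and $\sigma_\psi^2$ be its mean and variance under $\mcD^v$. We use the error measure of \cite{Bla25}:
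\[
\Delta_\psi(S):=\mu_\psi(S)-\mu_\psi(\mcD),\qquad
\error(\psi,S,\mcD):=\frac1v\min\left(|\Delta_\psi(S)|,\frac{\Delta_\psi(S)^2}{\sigma_\psi^2}\right),
\]
where the second argument is omitted if $\sigma_\psi=0$.

\begin{theorem}[High probability for all subsample sizes]\label{thm:variance}
Suppose a $b$-budgeted analyst queries $\bS\sim\mcD^n$ and then picks a set $\bm\Psi$ of at most $m$ tests, of any arities. For every $0<\delta<1$, with probability at least $1-\delta$,
\[
\max_{\psi\in\bm\Psi}\error(\psi,\bS,\mcD)\le\frac{22b}{n^2}+\frac{11\ln(2m/\delta)}{n}.
\]
\end{theorem}

Blanc proved the bound $O(\ln(m/\delta)\cdot(b/n^2+1/n))$ when every $w_t$ equals $1$, and conjectured that this restriction can be dropped. Theorem~\ref{thm:variance} drops it, and also removes the factor $\ln(m/\delta)$ from the term $b/n^2$.

\section{Notation and key definitions}

We write $[n]:=\{1,\dots,n\}$, and $\binom{[n]}k$ for the family of its $k$-element subsets. For a tuple or set $J$ of indices, $S_J$ lists the corresponding entries of $S$, and $S_{-i}$ is $S$ with entry $i$ deleted. Boldface marks random variables. As in \cite{Bla25}, distributions are discrete and ranges are finite. Unless stated otherwise, norms of functions on $X^n$ are with respect to $\mcD^n$. All implicit constants are absolute.

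\paragraph{The analyst.}
A \emph{transcript} is a sequence $y=(y_1,\dots,y_T)$ in which $y_t$ lies in the range of the query $\phi_t$ chosen after $y_1,\dots,y_{t-1}$. Its \emph{likelihood} on the sample $S$ is
\[
L_y(S):=\prod_{t\in[T]}p_{\phi_t}(y_t\mid S).
\]
In the upper bounds we take the analyst to be deterministic. This loses nothing, since we can condition on its coins. An analyst that stops early can be padded with queries having $|Y_t|=1$, which cost nothing.

\section{Pointwise stability and its connection to information}

\begin{definition}[Pointwise stability]\label{def:stable}
Let $0\le k\le n$. A randomized algorithm $\mcM:X^n\to Y$ is \emph{$(k,\eps)$-pointwise stable} if there is a randomized algorithm $\mcM':X^k\to Y$, the \emph{simulator}, such that for all $S\in X^n$ and $y\in Y$,
\[
\Pr[\mcM(S)=y]\le e^\eps\prod_{J\in\binom{[n]}k}\Pr[\mcM'(S_J)=y]^{1/\binom nk}.
\]
\end{definition}

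Taking logarithms and averaging over $y\sim\mcM(S)$ gives Blanc's average leave-many-out KL stability.

\begin{lemma}[Pointwise stability bounds moments of the likelihood]\label{lem:moment}
Suppose each query in an adaptive sequence is $(k,\eps_t)$-pointwise stable, where $\eps_t$ may depend on the earlier responses. Let $\eps(y):=\sum_t\eps_t$ along the transcript $y$. Then there is a probability distribution $\nu$ on transcripts such that
\[
\|L_y\|_{n/k}\le e^{\eps(y)}\nu(y)\qquad\text{for every }y,
\]
where $n/0:=\infty$.
\end{lemma}

We use the following generalization of H\"older's inequality.

\begin{fact}[Finner \cite{Fin92}]\label{fact:finner}
Let $\bS$ have independent coordinates. Let $\mathcal J$ be a family of subsets of $[n]$ that covers each index exactly $d\ge1$ times. For nonnegative functions $f_J$,
\[
\Ex\prod_{J\in\mathcal J}f_J(\bS_J)^{1/d}\le\prod_{J\in\mathcal J}\big(\Ex f_J(\bS_J)\big)^{1/d}.
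\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For $S'\in X^k$, let $G_y(S')$ be the probability of the transcript $y$ when every query is answered by running its simulator on $S'$. Then $\sum_yG_y(S')=1$, so $\nu(y):=\Ex_{\bS'\sim\mcD^k}G_y(\bS')$ is a probability distribution. Multiplying the inequalities of Definition~\ref{def:stable} along $y$ gives
\[
L_y(S)\le e^{\eps(y)}\prod_{J\in\binom{[n]}k}G_y(S_J)^{1/\binom nk}.
\]
For $k=0$ this is the claim. For $k\ge1$, each index lies in $d=\frac kn\binom nk$ of the sets $J$. Hence Fact~\ref{fact:finner} gives
\[
\Ex\big[L_y(\bS)^{n/k}\big]\le e^{\eps(y)n/k}\Ex\prod_JG_y(\bS_J)^{1/d}\le\big(e^{\eps(y)}\nu(y)\big)^{n/k}.\qedhere
\]
\end{proof}

\section{The pointwise stability of subsampling queries}

\begin{lemma}\label{lem:stable}
Let $0\le k\le n$ and $\ell:=\lfloor k/w\rfloor$. Every subsampling query $\phi:X^w\to Y$ is $(k,\eps)$-pointwise stable with
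\[
\eps=\ln\frac{\ell+|Y|}{\ell+1}\le\frac{w(|Y|-1)}{k+1}.
\]
\end{lemma}

The simulator, the coupling and the binomial estimate in the proof are all from \cite{Bla25}. We repeat them to show that no averaging over the response is needed.

\begin{proof}
The upper bound on $\eps$ follows from $\ln(1+x)\le x$ and $w(\ell+1)\ge k+1$. If $\ell=0$, a simulator with uniform output works. Otherwise let
\[
\Pr[\mcM'(S')=y]:=\frac{\ell\,p_\phi(y\mid S')+1}{\ell+|Y|}.
\]
Fix $S$ and $y$ with $p:=p_\phi(y\mid S)>0$. Draw independent uniform tuples $\bI_1,\dots,\bI_\ell$, each of $w$ distinct indices. Then draw $\bJ$ uniformly among the $k$-sets containing all of them. By symmetry, $\bJ$ is uniform in $\binom{[n]}k$, and given $\bJ$ each $\bI_j$ is a uniform tuple of distinct elements of $\bJ$. So the number $\bz$ of indices $j$ with $\phi(S_{\bI_j})=y$ has law $\Bin(\ell,p)$ and satisfies $\Ex[\bz\mid\bJ]=\ell\,p_\phi(y\mid S_{\bJ})$. By Jensen's inequality,
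\[
\Ex\frac1{\ell\,p_\phi(y\mid S_{\bJ})+1}\le\Ex\frac1{\bz+1}=\frac{1-(1-p)^{\ell+1}}{(\ell+1)p}\le\frac1{(\ell+1)p}.
\]
A second use of Jensen's inequality gives
\[
\Ex_{\bJ}\ln\frac{p}{\Pr[\mcM'(S_{\bJ})=y]}\le\ln\Ex_{\bJ}\frac{p(\ell+|Y|)}{\ell\,p_\phi(y\mid S_{\bJ})+1}\le\ln\frac{\ell+|Y|}{\ell+1}.\qedhere
\]
\end{proof}

\begin{remark}
Let $1\le k<n$ and $\alpha:=n/k$. Sibson's information of order $\alpha$ is $\frac\alpha{\alpha-1}\ln\sum_y\|L_y\|_\alpha$. By Lemmas~\ref{lem:moment} and~\ref{lem:stable}, it is at most $\frac{n}{n-k}\cdot\frac b{k+1}$ for a $b$-budgeted analyst. With $k=\lfloor n/2\rfloor$, this shows that Blanc's bound $4b/n$ for Shannon information (order $1$) holds at an order $\alpha\ge2$.
\end{remark}

\section{From pointwise stability to small bias}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Let $\Lambda:=\ln(1/\beta)$. The second inequality follows from $2\sqrt{b\Lambda/n}\le2b/n+\Lambda/2$. The first is trivial if $b\ge n\Lambda$. Otherwise $k:=\lfloor\sqrt{bn/\Lambda}\rfloor$ is less than $n$. We apply H\"older's inequality as in \cite{EGI21}, followed by Lemmas~\ref{lem:moment} and~\ref{lem:stable}. Summing over the transcripts of positive probability,
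\[
\Pr[\bS\in E_{\by}]=\sum_y\Ex\big[L_y(\bS)\Ind[\bS\in E_y]\big]\le\beta^{1-k/n}\sum_y\|L_y\|_{n/k}\le\beta\exp\left(\frac{k\Lambda}n+\frac b{k+1}\right).
\]
Each term in the exponent is at most $\sqrt{b\Lambda/n}$.
\end{proof}

The weaker bound $e^{2b/n}\sqrt\beta$ also holds, trivially, for $\beta\ge1$. We combine it with the classical tail bounds for a fixed U-statistic.

\begin{fact}[\cite{Hoe63}; see also \cite{Bla25}]\label{fact:ustat}
For a fixed test $\psi:X^v\to[0,1]$, $\bS\sim\mcD^n$ and $x>0$,
\[
\Pr[\Delta_\psi(\bS)\ge x]\le e^{-2\lfloor n/v\rfloor x^2},\qquad
\Pr[|\Delta_\psi(\bS)|\ge x]\le2\exp\left(-\frac{\lfloor n/v\rfloor x^2}{2\sigma_\psi^2+2x/3}\right).
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Let $u$ be the claimed bound. If a test of arity $v$ has error at least $u$, then $|\Delta_\psi|\ge x:=\max(vu,\sigma_\psi\sqrt{vu})$. Both $x$ and $\sigma_\psi^2$ are at most $x^2/(vu)$, and $\lfloor n/v\rfloor\ge n/(2v)$. So by Fact~\ref{fact:ustat}, a fixed test has error at least $u$ with probability at most $2e^{-3nu/16}$.

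Let $E_y$ be the set of samples on which some test chosen after $y$ has error at least $u$. Theorem~\ref{thm:rare} with $\beta=2me^{-3nu/16}$ gives
\[
\Pr[\bS\in E_{\by}]\le\sqrt{2m}\,e^{2b/n-3nu/32}\le\delta.\qedhere
\]
\end{proof}

\section{Queries with large ranges}\label{sec:large}

Throughout this section the analyst asks $T\ge2$ queries $X^w\to Y$ with $|Y|=r$. It then chooses one test $\psi_{\by}:X^w\to[0,1]$. Write $\bm\Delta:=\Delta_{\psi_{\by}}(\bS)$ and $\gamma:=w/n$.

\begin{proposition}\label{prop:large}
For all real $g\ge T$ and $\Lambda>0$,
\[
\Pr\left[\bm\Delta>\gamma\left(5g+\frac{22\,T\ln r}{\ln(1+g)}\right)+45\sqrt{\gamma\Lambda}\right]\le e^{-\Lambda}.
\]
\end{proposition}

Since $\bm\Delta\le1$, we may assume that $\gamma g\le1/5$ and $\gamma\Lambda\le1$. In particular $w\le n/2$ and $(1-\gamma)^{-T}\le2$. Put
\[
\theta:=\gamma g,\qquad K:=\frac{T\ln r}{2\ln(1+g)},\qquad
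f(x):=\max_{|a|\le1}\Big(ax-\frac{\theta a^2}2\Big)=\begin{cases}x^2/(2\theta)&\text{if }|x|\le\theta,\\|x|-\theta/2&\text{otherwise.}\end{cases}
\]
Let $L_y(S_{-i})$ be the likelihood of $y$ when subsamples are drawn from the $n-1$ points $S_{-i}$. This is the probability of $y$ on $S$ conditioned on index $i$ never being drawn. Hence $L_y(S_{-i})\le(1-\gamma)^{-T}L_y(S)\le2L_y(S)$. Define
\[
\bR_i:=\frac{L_{\by}(\bS_{-i})}{L_{\by}(\bS)}\in[0,2],\qquad\bPhi:=\sum_{i\in[n]}f(1-\bR_i).
\]
The proposition rests on one lemma about the queries and one about the test.

\begin{lemma}[The potential is small]\label{lem:potential}
$\Ex e^{\bPhi/44}\le e^K$.
\end{lemma}

\begin{lemma}[Splitting a deviation among the points]\label{lem:split}
For every $\psi:X^w\to[0,1]$ there are functions $a_i,d_i:X^n\to[-1,1]$, $i\in[n]$, such that for all $S$:
\begin{enumerate}
\item[(i)] $\Delta_\psi(S)=\gamma\sum_ia_i(S)$, and $\Delta_\psi(S_{-i})=\Delta_\psi(S)-\gamma d_i(S)$ for each $i$;
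\item[(ii)] $a_i$ has mean zero when $S_i$ is redrawn from $\mcD$ with $S_{-i}$ held fixed;
\item[(iii)] $\sum_ia_i(S)^2\le9/\gamma$ and $\sum_id_i(S)^2\le1/\gamma$.
\end{enumerate}
\end{lemma}

We combine the two lemmas in the manner of Chatterjee's use of Stein's method for concentration \cite{Cha07}. The idea of expressing adaptive bias as a correlation with a likelihood ratio also appears in work of Shenfeld and Ligett \cite{SL21}.

\begin{proof}[Proof of Proposition~\ref{prop:large} assuming Lemmas~\ref{lem:potential} and~\ref{lem:split}]
Let $a_i^y,d_i^y$ be the functions for $\psi_y$. Write $\bm a_i:=a_i^{\by}(\bS)$, $\bm d_i:=d_i^{\by}(\bS)$ and $\bF:=\bm\Delta/\gamma=\sum_i\bm a_i$. Fix $0<\lambda\le1/44$. By (i) and (ii),
\[
\Ex\big[\bm a_i\bR_ie^{\lambda(\bF-\bm d_i)}\big]
=\sum_y\Ex_{\bS}\Big[a_i^y(\bS)\,L_y(\bS_{-i})\,e^{\lambda\Delta_{\psi_y}(\bS_{-i})/\gamma}\Big]=0,
\]
because only the first factor in each summand depends on $\bS_i$. Therefore
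\[
\Ex\big[\bF e^{\lambda\bF}\big]=\Ex\left[e^{\lambda\bF}\left(\sum_i\bm a_i(1-\bR_i)+\sum_i\bm a_i\bR_i\big(1-e^{-\lambda\bm d_i}\big)\right)\right].
\]
By the definition of $f$ and (iii), the first sum is at most $\bPhi+\frac\theta2\sum_i\bm a_i^2\le\bPhi+5g$. Since $|1-e^{-x}|\le2|x|$ for $|x|\le1$, the second is at most $4\lambda\sum_i|\bm a_i\bm d_i|\le12\lambda/\gamma$.

Let $P$ be the law of $(\bS,\by)$, let $\Gamma:=\ln\Ex e^{\lambda\bF}$, and let $Q$ have density $e^{\lambda\bF-\Gamma}$ with respect to $P$. We have shown that
\[
\mathbb E_Q\bF\le\mathbb E_Q\bPhi+5g+12\lambda/\gamma.
\]
The KL divergence of $Q$ from $P$ is $\lambda\mathbb E_Q\bF-\Gamma\ge0$. The Donsker--Varadhan inequality and Lemma~\ref{lem:potential} give $\mathbb E_Q\bPhi\le44(\lambda\mathbb E_Q\bF-\Gamma+K)$. Combining these three statements,
\[
(1-44\lambda)\frac\Gamma\lambda\le(1-44\lambda)\mathbb E_Q\bF\le44K-44\Gamma+5g+\frac{12\lambda}\gamma .
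\]
The terms $-44\Gamma$ cancel, so $\Gamma/\lambda\le44K+5g+12\lambda/\gamma$. By Markov's inequality, except with probability $e^{-\Lambda}$,
\[
\bm\Delta=\gamma\bF\le\gamma(44K+5g)+12\lambda+\gamma\Lambda/\lambda.
\]
Take $\lambda=\sqrt{\gamma\Lambda}/44$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}

We first bound what one response says about the indices that produced it. Part (ii) below is a level-one inequality of Chang's type; compare \cite{IMR14}.

\begin{lemma}\label{lem:one}
Fix $S$ and a query $\phi:X^w\to Y$. For a response $z$ of probability $p_z>0$, let $\xi_i(z):=\Pr[i\in\bI\mid\phi(S_{\bI})=z]-\gamma$. Then:
\begin{enumerate}
\item[(i)] $\sum_zp_z\exp\big(\sum_iu_i\xi_i(z)\big)\le\exp\big(\gamma\sum_iu_i^2\big)$ for all $u\in[-1,1]^n$;
\item[(ii)] $\sum_i\min\big(\xi_i(z)^2/\theta,\,|\xi_i(z)|\big)\le2\ln(1/p_z)/\ln(1+g)$ for every $z$.
\end{enumerate}
\end{lemma}

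\begin{proof}
Let $u\in\mathbb R^n$. Maclaurin's inequality gives
\[
\Ex\exp\Big(\sum_{i\in\bI}u_i\Big)\le\Big(\frac1n\sum_ie^{u_i}\Big)^w\le\exp\Big(\gamma\sum_i(e^{u_i}-1)\Big).
\]
Conditioning on the response and using Jensen's inequality, we get
\begin{equation}\label{eq:mgf}
\sum_zp_z\exp\Big(\sum_iu_i\xi_i(z)\Big)\le\exp\Big(\gamma\sum_i(e^{u_i}-1-u_i)\Big).
\end{equation}
Part (i) follows because $e^x-1-x\le x^2$ on $[-1,1]$.

For (ii), keep only the term $z$ in \eqref{eq:mgf}, take logarithms, and optimize each $u_i$. With $x_i:=\xi_i(z)/\gamma\ge-1$, this gives
\[
\gamma\sum_i\eta(x_i)\le\ln(1/p_z),\qquad\text{where }\eta(x):=(1+x)\ln(1+x)-x.
\]
We have $\eta(x)\ge\frac{|x|}2\ln(1+|x|)$. For $x\ge0$ this is the inequality $\ln(1+x)\ge2x/(2+x)$, and on $[-1,0]$ it follows from $\eta(x)\ge x^2/2$. By concavity, $\ln(1+|x|)\ge\min(|x|/g,1)\ln(1+g)$. Hence
\[
\gamma\,\eta(x_i)\ge\tfrac12\ln(1+g)\min\big(\xi_i(z)^2/\theta,\,|\xi_i(z)|\big).\qedhere
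\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
We prove the bound for every fixed sample $S$. Define $\bR_i^{(t)}$ and $\bPhi_t$ in the same way as $\bR_i$ and $\bPhi$, using only the first $t$ responses. Thus $\bPhi_0=0$ and $\bPhi_T=\bPhi$.

Condition on the first $t-1$ responses, and apply the notation of Lemma~\ref{lem:one} to $\phi_t$. By Bayes' rule,
\[
\frac{p_{\phi_t}(z\mid S_{-i})}{p_{\phi_t}(z\mid S)}=\frac{\Pr[i\notin\bI\mid\phi_t(S_{\bI})=z]}{1-\gamma}=1-\frac{\xi_i(z)}{1-\gamma}.
\]
So $1-\bR_i^{(t)}=1-\bR_i^{(t-1)}+c_i\xi_i(\by_t)$, where $c_i:=\bR_i^{(t-1)}/(1-\gamma)$ satisfies $0\le c_i\le(1-\gamma)^{-t}\le2$.

The derivative $f'$ is $(1/\theta)$-Lipschitz and satisfies $|f'|\le1$ and $(f')^2\le2f/\theta$. The first two properties imply
\[
f(x+u)\le f(x)+f'(x)u+\min\big(u^2/(2\theta),\,2|u|\big).
\]
Put $v_i:=c_if'(1-\bR_i^{(t-1)})$, so that $|v_i|\le2$ and $\sum_iv_i^2\le8\bPhi_{t-1}/\theta$. Lemma~\ref{lem:one}(ii) now gives
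\[
\bPhi_t\le\bPhi_{t-1}+\sum_iv_i\xi_i(\by_t)+\frac{8\ln(1/p_{\by_t})}{\ln(1+g)}.
\]

Let $0<\kappa\le1/16$ and $\zeta:=16\kappa/\ln(1+g)$. Since $g\ge2$, we have $\zeta<1$. By Lemma~\ref{lem:one}(i) and by concavity, respectively,
\[
\Ex e^{2\kappa\sum_iv_i\xi_i(\by_t)}\le e^{32\kappa^2\bPhi_{t-1}/g}\le e^{2\kappa\bPhi_{t-1}/T},
\qquad
\Ex p_{\by_t}^{-\zeta}=\sum_zp_z^{1-\zeta}\le r^\zeta\le e^{2K/T}.
\]
The Cauchy--Schwarz inequality yields
\[
\Ex\big[e^{\kappa\bPhi_t}\mid\by_1,\dots,\by_{t-1}\big]\le e^{K/T}e^{\kappa(1+1/T)\bPhi_{t-1}}.
\]
Apply this at step $t$ with $\kappa_t:=\frac1{16}(1+1/T)^{-t}$. By induction, $\Ex e^{\kappa_T\bPhi_T}\le e^K$. Finally, $\kappa_T\ge1/(16e)\ge1/44$ and $\bPhi\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Averaging $\psi$ over the orderings of its arguments does not change $\Delta_\psi$, so assume that $\psi$ is symmetric. For $0\le j\le w$, let $\psi_j:X^j\to[0,1]$ be $\psi$ with its last $w-j$ arguments averaged over $\mcD$. For a uniform $j$-subset $\bI$ of $[n]$, define
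\[
\mu_j:=\Ex\psi_j(S_{\bI}),\qquad A_{j,i}:=\Ex[\psi_j(S_{\bI})\mid i\in\bI]\quad(j\ge1),\qquad O_{j,i}:=\Ex[\psi_j(S_{\bI})\mid i\notin\bI].
\]
Then $\mu_0=O_{0,i}=\mu_\psi(\mcD)$, $\mu_w=\mu_\psi(S)$ and $O_{w,i}=\mu_\psi(S_{-i})$. For $j\ge1$,
\begin{equation}\label{eq:inout}
\mu_j=\tfrac jnA_{j,i}+\big(1-\tfrac jn\big)O_{j,i}.
\end{equation}
Set
\[
a_i:=\frac1w\sum_{j=1}^w(A_{j,i}-O_{j-1,i}),\qquad d_i:=A_{w,i}-O_{w,i}.
\]
Both lie in $[-1,1]$. The averages of $A_{j,i}$ and of $O_{j,i}$ over $i$ both equal $\mu_j$, so $\frac1n\sum_ia_i=(\mu_w-\mu_0)/w$. Together with \eqref{eq:inout} for $j=w$, this proves (i). Averaging $A_{j,i}$ over $S_i\sim\mcD$ gives $O_{j-1,i}$, which does not depend on $S_i$. This proves (ii).

For (iii), give $\mathbb R^n$ the norm $\|x\|^2:=\frac1n\sum_ix_i^2$. Fix $j\ge1$, and let $x_i:=A_{j,i}-\mu_j$ and $\bz:=\sum_{i\in\bI}x_i$. Since $\sum_ix_i=0$ and $\bI$ is drawn without replacement, $\Ex\bz^2\le j\|x\|^2$. The variance of $\psi_j(S_{\bI})$ is at most $1/4$, so
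\[
j\|x\|^2=\Ex\big[(\psi_j(S_{\bI})-\mu_j)\bz\big]\le\tfrac12\sqrt j\,\|x\|.
\]
Thus $\|A_j-\mu_j\|\le1/(2\sqrt j)$. By \eqref{eq:inout} and $j\le n/2$, also $\|O_j-\mu_j\|\le1/(2\sqrt j)$. The triangle inequality gives $\|d\|\le1/\sqrt w$ and
\[
w\|a\|\le|\mu_w-\mu_0|+\sum_{j=1}^w\frac1{\sqrt j}\le3\sqrt w.
\]
These are the two bounds in (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{proof}
We first show, for all parameters, every test $\psi_{\by}$ and every $\Lambda>0$, that
\begin{equation}\label{eq:single}
\Pr[\bm\Delta>x]\le e^{-\Lambda},\qquad\text{where }x:=54\gamma h+45\sqrt{\gamma\Lambda}.
\end{equation}

\emph{Case 1: $r\le T$.} The analyst is $Twr$-budgeted. Theorem~\ref{thm:rare} and Fact~\ref{fact:ustat} bound the probability by $\exp(2\gamma h^2-x^2/(2\gamma))\le e^{-\Lambda}$.

\emph{Case 2: $r>T$ and $h=B/\log_2B$.} Let $g:=2h$. Since $\log_2B\le2\log_2r$, we have $g\ge T$. Since $\log_2B\le2\sqrt B$, we have $g\ge\sqrt B$, and so $T\ln r/\ln(1+g)=B/\log_2(1+g)\le g$. Now apply Proposition~\ref{prop:large}.

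\emph{Case 3: $r>T$ and $h=Tw$.} Form $\bS'$ by replacing each point that was ever subsampled with a fresh draw. Then $\bS'\sim\mcD^n$ is independent of $\by$. At most $Tw$ points change, and each changes $\mu_\psi$ by at most $\gamma$. So $\bm\Delta\le\Delta_{\psi_{\by}}(\bS')+\gamma h$, and Fact~\ref{fact:ustat} applies.

To pass from one test to the maximum bias, choose $\bm t\in[T]$ and $\bm Z\subseteq Y$ uniformly and independently of everything else. Use the test $\Ind[\phi_{\bm t}\in\bm Z]$. Its deviation is $\sum_{z\in\bm Z}\big(p_{\phi_{\bm t}}(z\mid\bS)-p_{\phi_{\bm t}}(z\mid\mcD)\big)$.

Suppose $\phi_{\bm t}$ has bias greater than $2x$, attained at $z^*$. Toggling the membership of $z^*$ in $\bm Z$ changes the deviation by more than $2x$. So the deviation exceeds $x$ in absolute value for at least half of all sets $\bm Z$. Complementing $\bm Z$ negates the deviation, so it exceeds $x$ for at least a quarter of them. By \eqref{eq:single},
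\[
\Pr\Big[\max_t\bias(\phi_t,\bS,\mcD)>2x\Big]\le4Te^{-\Lambda}.
\]
Take $\Lambda=\ln(4T/\delta)\le2\ln(T/\delta)$, and recall that the bias never exceeds $1$.
\end{proof}

\section{Matching lower bounds}

We use three attacks: a nonadaptive one, one that accumulates weak evidence about many points, and one that identifies a few points. The last two are membership tests, in the tradition of \cite{HU14,SU15,BH15}. Here $T\ge2$, $r\ge2$ and $w\le n$ are arbitrary.

\begin{lemma}\label{lem:lb0}
If $\delta$ is at most a sufficiently small constant, then for some $\mcD$ there are $T$ fixed binary queries whose maximum bias is $\Omega(\min(1,\sqrt{w\ln(T/\delta)/n}))$ with probability greater than $\delta$.
\end{lemma}

\begin{lemma}\label{lem:lb1}
For some $\mcD$ and some analyst, the expected bias of $\phi_T$ is $\Omega(\min(1,w\sqrt{T\min(r,T)}/n))$.
\end{lemma}

\begin{lemma}\label{lem:lb2}
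Let $s\in[w]$ satisfy $(2Ts^2)^s\le r$. For some $\mcD$ and some analyst, the expected bias of $\phi_T$ is $\Omega(\min(1,wTs/n))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) assuming these lemmas]
If $wh/n\le\sqrt{w\ln(T/\delta)/n}$, use Lemma~\ref{lem:lb0}. So assume the reverse inequality, and let $\bm V$ be the maximum bias.

We first find an analyst with $\Ex\bm V=\Omega(\min(1,wh/n))=\Omega(\rho)$. For $r\le T$ this is Lemma~\ref{lem:lb1}. For $r>T$, write $h=T\min(s_0,w)$ with $s_0:=\log_2r/\log_2B$. If $s_0<3$, then $h\le3T$ and Lemma~\ref{lem:lb1} again suffices. Otherwise let $s:=\min(w,\lfloor s_0/3\rfloor)$, so that $Ts\ge h/6$. Since $Ts\le B$ and $B\ge2$, we have $(2Ts^2)^s\le B^{3s}\le B^{s_0}=r$. So Lemma~\ref{lem:lb2} applies.

Integrating the tail bound of part (a) gives $\Ex\bm V^2=O(\min(1,(wh/n)^2+w\ln(2T)/n))=O(\rho^2)$. By the Paley--Zygmund inequality, $\bm V\ge\frac12\Ex\bm V$ with probability at least an absolute constant. Choose $\delta_0$ below that constant.
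\end{proof}

\subsection{Proof of Lemma~\ref{lem:lb0}}

\begin{fact}[Reverse Chernoff bound \cite{KY15}]\label{fact:reverse}
If $0<p,z\le1/2$ and $z^2np\ge3$, then $\Pr[\Bin(n,p)\ge(1+z)np]\ge e^{-9z^2np}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:lb0}]
A point consists of $T$ independent bits, each equal to $1$ with probability $p:=1/(2w)$. Query $t$ reports whether bit $t$ is $0$ on the whole subsample. Under $\mcD$ this has probability $(1-p)^w\ge1/2$.

Let $\bm N_t$ count the sample points whose bit $t$ is $1$, and let $\mu:=np\ge1/2$. If $\bm N_t\ge(1+z)\mu$ with $0<z\le1$, then the probability under $\bS$ is at most $(1-\bm N_t/n)^w\le(1-p)^w(1-pz)^w$. The bias is then at least $\frac12(1-e^{-z/2})\ge z/8$.

Let $\Lambda:=\ln(T/\delta)$, which we may assume exceeds a large constant. If $\mu\ge12$, take $z:=\min(1/2,\sqrt{\Lambda/(10\mu)})$. By Fact~\ref{fact:reverse}, $\bm N_t\ge(1+z)\mu$ with probability at least $e^{-0.9\Lambda}\ge2e^{-\Lambda}$. If $\mu<12$, take $z:=1/24$ and $j:=\lceil\mu+1/2\rceil\le\min(n,13)$. Then $j\ge(1+z)\mu$ and
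\[
\Pr[\bm N_t=j]\ge(\mu/j)^j(1-p)^n\ge26^{-13}e^{-24}\ge2e^{-\Lambda}.
\]
The $\bm N_t$ are independent. In both cases, therefore, some query has bias at least $z/8$ with probability at least $1-(1-2\delta/T)^T\ge1-e^{-2\delta}>\delta$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:lb1} and~\ref{lem:lb2}}

Both attacks use the size of the subsample to focus on a small part of the data. Fix $s\in[w]$. Each point carries a flag that makes it \emph{active} with probability $s/w$. Reorder a subsample so that its active points come first, otherwise keeping their order, and call the first $s$ points its \emph{leaders}. Let $A\subseteq[n]$ be the set of active indices. Given $A$, the index sets of the leaders in different rounds are independent and identically distributed. Given also that a subsample has at least $s$ active points, its leaders form a uniform $s$-subset of $A$.

Call $A$ \emph{good} if $|A|\le6sn/w$ and, given $A$, a subsample has at least $s$ active points with probability at least $1/4$. Then
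\begin{equation}\label{eq:good}
\Pr[A\text{ is good}]\ge1/6.
\end{equation}
Indeed, an integer mean of a binomial is also a median \cite{KB80}, so $\Pr[\Bin(w,s/w)\ge s]\ge1/2$. The second condition therefore holds with probability at least $1/3$. The first fails with probability at most $1/6$, by Markov's inequality.

\begin{proof}[Proof of Lemma~\ref{lem:lb1}]
Let $s=1$, $N:=T-1$ and $q:=1/\min(r,T)$. Besides its flag, a point has $N$ independent uniform labels in $[\min(r,T)]$. For $t\le N$, query $t$ returns label $t$ of the leader. The \emph{score} of a point is the number of $t\le N$ for which its label $t$ equals $\by_t$. The last query outputs $1$ if the score of the leader exceeds an integer $j$, chosen below, and $0$ otherwise.

Let $G_j(u):=\Pr[\Bin(N,u)>j]$, a nondecreasing function of $u$. Whatever the responses were, $p_{\phi_T}(1\mid\mcD)=G_j(q)$. Given $A$, let $\pi_i$ be the probability that index $i$ is the leader. Given also that $i$ leads the last subsample, its score has law $\Bin(N,q+(1-q)\pi_i)$.

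If $A$ is good, the last leader is active with probability at least $1/4$, and every active $i$ has $\pi_i\ge w/(24n)$. Put $\sigma:=\sqrt{Nq}\ge1/2$ and $\eta:=\min(w/(48n),\sigma/(2N))$. Since $q\le1/2$, \eqref{eq:good} gives
\[
\Ex\bias(\phi_T,\bS,\mcD)\ge\Pr[\by_T=1]-G_j(q)\ge\tfrac1{24}\big(G_j(q+\eta)-G_j(q)\big).
\]

Now $G_j'(u)=N\Pr[\Bin(N-1,u)=j]$. For $u\in[q,q+\eta]$, this binomial has mean within $\sigma$ of $\sigma^2$ and variance at most $2\sigma^2$. By Chebyshev's inequality, it lies within $3\sigma$ of $\sigma^2$ with probability at least $1/2$. That interval contains at most $8\sigma$ integers. Summing over them and integrating in $u$, we find an integer $j$ with
\[
G_j(q+\eta)-G_j(q)\ge\frac{\eta N}{16\sigma}=\frac1{16}\min\left(\frac{w\sqrt{N/q}}{48n},\frac12\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lb2}]
Besides its flag, a point has an independent uniform \emph{name} in $[2Ts^2]$. Each of the first $T-1$ queries returns the names of its $s$ leaders, which takes at most $r$ outputs. The analyst pads the names it has seen to a list of exactly $Ts$ distinct names. The last query outputs $0$ if no leader has a listed name, and $1$ otherwise. Hence $p_{\phi_T}(0\mid\mcD)=z:=(1-\frac1{2s})^s\ge1/2$.

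Let $H$ be the event that some index is a leader both in the last round and in an earlier round. This event depends only on the flags and the index tuples, so condition on those. If $H$ holds, then $\by_T=1$. Otherwise the names of the last leaders are independent of the list, and $\by_T=0$ with probability $z$. Therefore
\[
\Ex\bias(\phi_T,\bS,\mcD)\ge z-\Pr[\by_T=0]=z\Pr[H].
\]
With probability at least $1/24$, the set $A$ is good and all of the last leaders are active. Given such an $A$ and such leaders, each earlier round independently shares a leader with the last one with probability at least
\[
\tfrac14\big(1-(1-s/|A|)^s\big)\ge\tfrac14\big(1-e^{-sw/(6n)}\big).
\]
So $\Pr[H]=\Omega(\min(1,Tsw/n))$.
\end{proof}

\section{The median mechanism: Proof of Corollary~\ref{cor:median}}

\begin{proof}
For each query, the mechanism keeps an interval of candidates in $R_t$, initially all of $R_t$. It splits the interval into two nearly equal parts and lets $x$ be the least element of the upper part. It then asks the subsampling query $\Ind[\phi_t\ge x]$ a total of $k$ times. It keeps the upper part if at least half of the votes are $1$, and the lower part otherwise.

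Together, the analyst and the mechanism form a $kW$-budgeted analyst. Take the at most $m$ comparisons $\Ind[\phi_t\ge x]$ as its tests. Since $|\Delta_\psi|\le1$ and $\sigma_\psi\le1$, each satisfies $\Delta_\psi(\bS)^2\le w\cdot\error(\psi,\bS,\mcD)$. By Theorem~\ref{thm:variance}, with probability at least $1-\delta/2$, all of them satisfy
\[
\Delta_\psi(\bS)^2\le\frac{22\,wkW}{n^2}+\frac{11\,w\Lambda}n\le(0.05)^2
\]
for the stated $n$. Given the sample and the past, the $k$ votes in a comparison are independent. By Hoeffding's inequality, their average is within $0.05$ of $\mu_\psi(\bS)$ except with probability $2e^{-k/200}\le\delta/(2m)$.

So with probability at least $1-\delta$, every vote average is within $0.1$ of its population value. Let $\bz$ be the value of $\phi_t$ on fresh points. On this event the least and greatest candidates $x_-,x_+$ satisfy $\Pr[\bz\ge x_-]\ge0.4$ and $\Pr[\bz\le x_+]\ge0.4$ throughout the search. At the end $x_-=x_+$, so the output is an approximate median.
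\end{proof}

\begin{thebibliography}{DFH$^+$15b}

\bibitem[BH15]{BH15} A.~Blum and M.~Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In \emph{ICML}, 2015.

\bibitem[Bla25]{Bla25} G.~Blanc. Subsampling suffices for adaptive data analysis. \emph{Journal of the ACM}, 72(1), 2025. Preliminary version in \emph{STOC}, 2023. arXiv:2302.08661.

\bibitem[BNS$^+$16]{BNS16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem[Cha07]{Cha07} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields}, 138, 2007.

\bibitem[DFH$^+$15a]{DFH15a} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem[DFH$^+$15b]{DFH15b} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

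\bibitem[EGI21]{EGI21} A.~R. Esposito, M.~Gastpar, and I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Transactions on Information Theory}, 67(8), 2021. arXiv:1912.01439.

\bibitem[Fin92]{Fin92} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20(4), 1992.

\bibitem[FRR20]{FRR20} B.~Fish, L.~Reyzin, and B.~Rubinstein. Sampling without compromising accuracy in adaptive data analysis. In \emph{ALT}, 2020.

\bibitem[FS18]{FS18} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.

\bibitem[GLL$^+$26]{GLL26} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P. Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.

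\bibitem[HU14]{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem[IMR14]{IMR14} R.~Impagliazzo, C.~Moore, and A.~Russell. An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics}, 28(1), 2014.

\bibitem[KB80]{KB80} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1), 1980.

\bibitem[KY15]{KY15} P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing}, 44(4), 2015.

\bibitem[RRST16]{RRST16} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.

\bibitem[SL21]{SL21} M.~Shenfeld and K.~Ligett. Generalization in the face of adaptivity: A Bayesian perspective. arXiv:2106.10761, 2021.

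\bibitem[SU15]{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.

\end{thebibliography}

\end{document}
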